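# Symmetry Discovery from a Single Scalar Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for discovering the symmetries of a dynamical system usually assume that its state is observed. An experiment often records only one number per step, such as the value at one node of a network or an average over all nodes. This number may be invariant under the very symmetries being sought. We show that it nevertheless determines them.

Consider generic polynomial systems of any degree at least two that are equivariant under any permutation group. Among these systems, the output of *every* nonconstant polynomial sensor determines the state dimension and the group action up to affine coordinates, and the dynamics up to a central element of the group. The sensor need not be known. The same holds for every finite matrix group in infinitely many degrees.

The proof rests on a Galois correspondence: apart from time delays, the only rational factors of such a system are its quotients by subgroups. We also count the readings required. If the output has $N$ effective parameters, the first $N$ readings and one later reading suffice, while the first $N$ alone do not. For a quadratic system of $d$ exchangeable agents seen through one agent, this is $d+8$ numbers, against order $d^3$ without symmetry.

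## 1 Introduction

Inferring governing equations from data is easier when the equations have symmetry, and the symmetry is often of scientific interest in its own right. Tahmasebi and Weber (2026) quantified this for equivariant systems observed along one trajectory. They showed that a known group shortens the trajectory needed for identification. Under a separation hypothesis, they recovered an unknown group from equally short data. Their learner sees the whole state and knows how each candidate group acts on it. They ask whether symmetry discovery extends to systems with hidden states.

There are good reasons to expect that it does not. Symmetry is a classical cause of unobservability. One node of a linear network of $d$ exchangeable agents produces a signal $\alpha\lambda^t+\beta\mu^t$ whatever $d$ is, so even the number of agents is lost. An invariant sensor looks worse still, since it sees only the quotient system, from which the symmetry has been removed.

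We show that for nonlinear polynomial systems this expectation is wrong. A sensor loses nothing except the action of its own stabilizer and, possibly, a time delay. The stabilizer can then be recovered too, because the quotient system unfolds into a generic polynomial system in essentially one way.

Our contributions are as follows.

- We classify the rational factors of a generic equivariant polynomial system. Up to delay, they correspond bijectively to the subgroups of its symmetry group (Theorem 4.1).
- We prove that one scalar time series, from an arbitrary unknown polynomial sensor, determines the dimension, the group action and the dynamics (Theorem 4.2). No separation hypothesis is needed.
- We give an adaptive procedure that uses one reading more than the effective dimension of the true model (Theorem 4.4).

## 2 Related Work

Guarantees for symmetry discovery are available for fully observed trajectories (Tahmasebi and Weber, 2026) and for regression with observed inputs (Soleymani et al., 2026). Both settings supply an ambient group with a known action. In our setting the space on which the group acts is itself unknown.

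Reconstruction from a scalar signal goes back to Takens (1981), Aeyels (1981) and Sauer et al. (1991). Sontag (2002) bounds the number of experiments needed within a known parametric family, and Joly (2012) studies observation of generic networks from one cell. Embedding theorems recover the state in arbitrary nonlinear coordinates, for a generic sensor, and their hypotheses can fail under symmetry. King and Stewart (1992) therefore use vector-valued equivariant sensors.

Several results describe what symmetry hides. Differential reconstructions from one scalar display at most twofold symmetry (Cross and Gilmore, 2010), and one quotient system has many symmetric covers (Letellier and Gilmore, 2001). Loss of observability in symmetric networks is studied by Rubin and Meadows (1972) and Whalen et al. (2015).

Our methods come from algebraic dynamics. Medvedev and Scanlon (2014) classify invariant varieties of coordinatewise polynomial maps. Fakhruddin (2012) studies generic endomorphisms of projective space by specializing to the power map. Pakovich (2021) proves rigidity of decompositions of iterates, and of semiconjugacies, for general rational functions of one variable. Zhang (2026) proves such results for general endomorphisms of projective space and shows that their iterated centralizer is trivial.

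We follow the strategy of these last two papers, which combines monodromy with ramification. Condition (R2) and Lemma B.3 below are counterparts of their results. Our maps, however, are far from general. They are polynomial, they commute with a group, and they may depend on only seven parameters in any dimension. The correspondence between factors and subgroups is an algebraic analogue of a theorem of Veech (1982) in ergodic theory.

## 3 Problem Statement

Background on polynomial maps is collected in Appendix A.

### 3.1 Equivariant polynomial systems

Let $d\ge2$ and let $G\le \mathrm{GL}_d(\overline{\mathbb Q})$ be finite. Every finite complex matrix group is conjugate to such a group. Write $\mathcal F^G_{\le k}$ for the space of polynomial maps $f:\mathbb C^d\to\mathbb C^d$ of degree at most $k$ that commute with $G$. The state evolves by $x_{t+1}=f(x_t)$. We write $f^n$ for the $n$-th iterate and $u=(u_1,\dots,u_d)$ for the coordinates.

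**Definition 3.1 (Admissible pairs).** The pair $(G,k)$ is *admissible* in either of the following cases.

- **(P)** $k\ge2$, and $G$ is a group of coordinate permutations containing every permutation that commutes with all of $\mathcal F^G_{\le k}$.
- **(F)** $G$ is arbitrary, and $k\equiv1\pmod{|G|}$ is a prime exceeding a threshold $k_0(G)$ fixed in Appendix B.5.

The last condition in (P) only says that $G$ is the full permutation symmetry group of its class. Any permutation group can be enlarged to satisfy it without changing $\mathcal F^G_{\le k}$.

**Definition 3.2 (Generic parameters).** A point of an affine space defined over $\overline{\mathbb Q}$ is *generic* if its coordinates are algebraically independent over $\overline{\mathbb Q}$.

Almost every point is generic. In case (P), so is almost every real system with a real initial state.

### 3.2 Discovery through a sensor

A *sensor* is a nonconstant polynomial $\phi:\mathbb C^d\to\mathbb C$. The learner sees only the readings
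$$y_t=\phi(x_t),\qquad t=0,1,\dots$$

Two ambiguities are unavoidable. Hidden coordinates can be changed affinely. Also, if $z$ is central in $G$ and $\phi\circ z=\phi$, then $zf$ is equivariant and produces the same readings as $f$.

**Definition 3.3 (Equivalence).** The pairs $(G,f)$ and $(\tilde G,\tilde f)$ are *equivalent* if there are an affine isomorphism $A$ and a central element $z\in G$ such that
$$\tilde G=AGA^{-1},\qquad \tilde f=A\,zf\,A^{-1}.$$

Equivalent pairs have the same dimension, the same degree and linearly conjugate groups.

> *Do the readings of one sensor along one trajectory determine $(G,f)$ up to equivalence, when the dimension, the group, its action and the sensor are all unknown? How many readings are needed?*

## 4 Main Results

We first describe what a sensor can see. We then turn to discovery and to its sample complexity.

### 4.1 A Galois correspondence for sensors

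Let $K=\mathbb C(u_1,\dots,u_d)$ and $f^*\psi=\psi\circ f$. Write $K^H$ for the field of $H$-invariant functions. The quantities that can be computed rationally from a collection of sensors, read every $q$ steps, form a subfield of $K$ stable under $(f^q)^*$.

**Theorem 4.1 (Galois correspondence).** *Let $(G,k)$ be admissible and let $f\in\mathcal F^G_{\le k}$ be generic. For every $q\ge1$, the fields $\mathbb C\subsetneq L\subseteq K$ stable under $(f^q)^*$ are exactly*
$$L=(f^n)^*K^H,\qquad n\ge0,\quad H\le G.$$
*The pair $(n,H)$ is determined by $L$.*

Apply this to $L=\mathbb C(\phi,\phi\circ f,\dots)$. Then $H$ is the stabilizer of $\phi$ in $G$, and $k^n$ divides $\deg\phi$. In particular, $n=0$ for every linear sensor. Outside a hypersurface of states, one node therefore determines the whole network up to the symmetries fixing that node. The average of the nodes determines it up to $G$.

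The sensor is chosen after $f$ and may depend on it.

### 4.2 Symmetry discovery from one sensor

**Theorem 4.2 (Discovery).** *Let $(G,k)$ and $(\tilde G,\tilde k)$ be admissible, in any dimensions. Let $(f,x_0)$ and $(\tilde f,\tilde x_0)$ each be generic in its own class, and let $\phi,\tilde\phi$ be arbitrary sensors. If*
$$\phi(x_t)=\tilde\phi(\tilde x_t)$$
*on a set of times of positive upper density, then $(G,f)$ and $(\tilde G,\tilde f)$ are equivalent.*

*If the readings agree at all times and $k$ divides neither $\deg\phi$ nor $\deg\tilde\phi$, then $A$ and $z$ can be chosen so that $\tilde\phi\circ A=\phi=\phi\circ z$, and $\tilde x_t=Ax_t$ for some $t$.*

The two systems are not assumed to be jointly generic. The theorem includes $G$-invariant sensors, whose readings are unchanged by every element of the group they reveal. For a network of identical nodes, both ambiguities disappear.

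**Corollary 4.3 (One node determines the network).** *In Theorem 4.2, suppose that both pairs are of type (P), that $G$ is transitive, and that both sensors read the first coordinate. If the readings agree at all times, then $(\tilde G,\tilde f)$ is obtained from $(G,f)$ by relabeling the nodes.*

The linear example in the introduction shows that $k\ge2$ is necessary.

### 4.3 Sample complexity of adaptive discovery

A *model* $M=(G,k,\mathcal S)$ consists of an admissible pair and an affine space $\mathcal S$ of polynomials of degree at most $\ell$. We require $\mathcal S$ to be defined over $\overline{\mathbb Q}$ and to contain a nonconstant polynomial. Thus $\mathcal S$ may be one known sensor, or all invariant sensors of bounded degree. Set
$$\Theta_M=\mathcal F^G_{\le k}\times\mathcal S\times\mathbb C^d,\qquad Y_t(f,\phi,x_0)=\phi(f^t(x_0)).$$

The *effective dimension* $N(M)$ is the transcendence degree of $\overline{\mathbb Q}(Y_0,Y_1,\dots)$. It is at most $\dim\Theta_M$, and it equals the generic Jacobian rank of the first $\dim\Theta_M$ readings. A map of degree $k$ is *regular* if its homogeneous part of degree $k$ vanishes only at the origin.

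**Algorithm 1 (Adaptive discovery from one sensor).**

1. **Input:** time-stamped readings and a finite family $\mathfrak M$ of models.
2. For each model, test whether some parameter reproduces the readings with dynamics that are regular of the model's degree.
3. Among the models that pass, choose one of least effective dimension.
4. **Return** its group and the dynamics of any such parameter.

**Theorem 4.4 (Sample complexity).** *Let the readings come from a generic parameter of $M=(G,k,\mathcal S)\in\mathfrak M$, and put $N=N(M)$. Algorithm 1 returns a pair equivalent to $(G,f)$ whenever its input contains either*

*(a) the readings $y_0,\dots,y_{N-1}$ and $y_s$, where $s$ is any time outside a set of density zero that depends only on $\mathfrak M$; or*

*(b) the readings $y_0,\dots,y_{T-1}$, where $T\ge N+1+N\log_2\big((k+1)^d(\ell+1)\big)$.*

*Conversely, $y_0,\dots,y_{N-1}$ are also produced by a generic parameter of every model $M'$ with $N(M')\ge N$.*

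The number of readings depends only on the true model. The family may contain every permutation group in every dimension up to any bound.

**Proposition 4.5 (Effective dimension).** *Let $(G,k)$ be of type (P) and let $\mathcal S=\{u_1\}$. Then $N(M)\ge\dim\Theta_M-d(d+1)$. If $G$ is transitive, then*
$$N(M)=d+\dim\mathcal F^G_{\le k}.$$

**Example 4.6 (Quadratic networks).** For $G=S_d$ with $d\ge3$, the $i$-th component of $f$ is a combination of
$$1,\quad u_i,\quad u_i^2,\quad \textstyle\sum_j u_j,\quad u_i\sum_j u_j,\quad \big(\sum_j u_j\big)^2,\quad \sum_j u_j^2.$$
Hence $N=d+7$, and $d+8$ readings of one node reveal the number of agents, their symmetry and their interaction law. For a cyclic network, $N=d+\binom{d+2}{2}$. Without symmetry, $N=\Theta(d^3)$.

> *Symmetry hides from a sensor only the action of the sensor's stabilizer. It does not hide the group, and it continues to reduce the amount of data needed for identification.*

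## 5 Conclusion and Future Work

We have shown that the finite symmetry group of a generic nonlinear polynomial system can be discovered from any one scalar signal. The results concern exact data, and Algorithm 1 solves polynomial systems with no guarantee of efficiency.

Several questions remain. We give no bound on the first valid time $s$ in Theorem 4.4(a). The bound for consecutive readings exceeds $N+1$ by a factor $O(d\log k+\log\ell)$, and we do not know whether this factor is needed. Low degrees for general matrix groups, Lie groups and noisy readings are also open.

## References

- D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.* 19, 1981.
- J. Bell, D. Ghioca and T. Tucker. The dynamical Mordell–Lang problem. arXiv:1401.6659, 2014.
- D. Cross and R. Gilmore. Equivariant differential embeddings. *J. Math. Phys.* 51, 2010.
- N. Fakhruddin. The algebraic dynamics of generic endomorphisms of $\mathbb P^n$. arXiv:1211.7198, 2012.
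- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.
- R. Joly. Observation and inverse problems in coupled cell networks. *Nonlinearity* 25, 2012.
- G. King and I. Stewart. Phase space reconstruction for symmetric dynamical systems. *Physica D* 58, 1992.
- C. Letellier and R. Gilmore. Covering dynamical systems: twofold covers. *Phys. Rev. E* 63, 2001.
- A. Medvedev and T. Scanlon. Invariant varieties for polynomial dynamical systems. *Ann. of Math.* 179, 2014.
- F. Pakovich. On iterates of rational functions with maximal number of critical values. arXiv:2107.05963, 2021.
- H. Rubin and H. Meadows. Controllability and observability in linear time-variable networks with arbitrary symmetry groups. *Bell Syst. Tech. J.* 51, 1972.
- T. Sauer, J. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
- A. Soleymani, B. Tahmasebi, P. Jaillet and S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
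- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- B. Tahmasebi and M. Weber. Adaptive symmetry discovery for dynamical system identification. arXiv:2608.08091, 2026.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- J.-C. Tougeron. *Idéaux de fonctions différentiables.* Springer, 1972.
- W. Veech. A criterion for a process to be prime. *Monatsh. Math.* 94, 1982.
- A. Whalen, S. Brennan, T. Sauer and S. Schiff. Observability and controllability of nonlinear networks: the role of symmetry. *Phys. Rev. X* 5, 2015.
- Y. Zhang. A general endomorphism of $\mathbb P^k$ has trivial iterated centralizer. arXiv:2609.09858, 2026.

## A Preliminaries

**Regular maps.** Write $f_{\rm top}$ for the top homogeneous part of $f$, and put $K_n=(f^n)^*K$. A regular map of degree $k$ is finite of degree $k^d$ and extends to an endomorphism of $\mathbb P^d$. We use the following standard facts for $k\ge2$.

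1. Rational functions satisfy $\deg(\psi\circ f)=k\deg\psi$. Hence $\bigcap_nK_n=\mathbb C$.
2. An irreducible variety $X$ of dimension $e$ satisfies $\deg(f|_X)\deg f(X)=k^e\deg X$. The same holds for $f_{\rm top}$ acting on $\mathbb P^{d-1}$.
3. The Green function $\mathcal G_f=\lim_n k^{-n}\log^+|f^n|$ differs from $\log^+|u|$ by a bounded amount, locally uniformly in $f$.
4. Call $W$ *totally invariant* under $g$ if $g^{-1}(W)=W$. If a closed set $W\subseteq\mathbb P^{d-1}$ is totally invariant under $g=f_{\rm top}$, then $g$ permutes its components of maximal dimension. Since $g$ is finite and open, each such component $W_0$ equals $g^{-1}(g(W_0))$.

**Cited results.** We use three further theorems.

- *Purity (Zariski–Nagata).* A finite normal cover of $\mathbb C^d$ that is unramified over every prime divisor is étale. If connected, it is therefore trivial.
- *Bézout inequality (Heintz, 1983).* The number of irreducible components of the solution set of a polynomial system is at most the product of the degrees of the equations.
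- *Return times (Bell et al., 2014, Proposition 1.6).* If an orbit of an endomorphism of a quasi-projective variety visits a closed subset at a set of times of positive Banach density, then that set of times contains an infinite arithmetic progression.

**Transfer between generic points.** Any two generic points are related by an automorphism of $\mathbb C$ over $\overline{\mathbb Q}$. A property preserved by these automorphisms thus holds at all generic points once it holds at one. Generic points are dense in the Euclidean topology.

**Lemma A.1 (Compactness).** *Let $f_j\to f$ and $\tilde f_j\to\tilde f$, all regular of degree $k\ge2$. If affine isomorphisms $A_j$ satisfy $A_jf_j^n=\tilde f_j^nA_j$, then a subsequence converges to an affine isomorphism.*

*Proof.* We have $\mathcal G_{\tilde f_j}\circ A_j=\mathcal G_{f_j}$. So $\log^+|A_ju|-\log^+|u|$ is bounded uniformly in $u$ and $j$. This bounds both $A_j$ and $A_j^{-1}$. ∎

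**Lemma A.2 (Dense orbits).** *If $(f,x_0)$ is generic and $f$ is regular of degree $k\ge2$, then $(x_{a+qj})_{j\ge0}$ is Zariski dense for all $a\ge0$ and $q\ge1$.*

*Proof.* Let $\tau=(f^q)^*$, and let $\Phi\in K^m$ list the monomials up to some degree. The $K$-span of $\Phi,\tau\Phi,\dots$ is stable under $\tau$. Its reduced echelon basis is therefore fixed by $\tau$, and has entries in $\mathbb C$ by Fact 1. Monomials are linearly independent over $\mathbb C$, so the span is $K^m$.

Some determinant $\det[\tau^{j_1}\Phi,\dots,\tau^{j_m}\Phi]$ is thus a nonzero polynomial. By genericity it does not vanish at $x_a$. Hence no nonzero polynomial of the chosen degree vanishes on the sequence. ∎

## B Proofs of Main Results

### B.1 Rigid systems

The main theorems follow from four properties of the dynamics.

**Definition B.1.** A regular map $f\in\mathcal F^G_{\le k}$ of degree $k\ge2$ is *rigid* if the following hold.

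- **(R1)** No irreducible component of $\{\det Df=0\}$ is preperiodic.
- **(R2)** For every $n$, the only fields between $K_n$ and $K$ are $K_0,\dots,K_n$.
- **(R3)** No nonempty proper Zariski closed subset of $\mathbb P^{d-1}$ is totally invariant under $f_{\rm top}$.
- **(R4)** Every affine automorphism commuting with an iterate of $f$ belongs to $G$.

Condition (R3) passes to iterates. Indeed, if $W$ is totally invariant under $g^n$, then $\bigcup_{j<n}g^{-j}(W)$ is totally invariant under $g$.

**Proposition B.2.** *If $(G,k)$ is admissible, every generic $f\in\mathcal F^G_{\le k}$ is rigid.*

We prove this in Appendices B.4 and B.5.

Let $F$ be an iterate of $f$. By the chain rule, (R1) implies that $F$ is unramified along every preperiodic prime divisor. It follows that *no nonempty hypersurface $B\subset\mathbb C^d$ is totally invariant under $F$*. Otherwise $F^*B=B$ as divisors, which is impossible by degree.

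**Lemma B.3 (No finite extensions).** *Let $f$ satisfy (R1) and let $F$ be an iterate. Let $K'/K$ be finite, and let $\tau:K'\to K'$ be an embedding that extends $F^*$. If $K'=K\cdot\tau K'$, then $K'=K$.*

*Proof.* Since $[\tau K':\tau K]=[K':K]$, the surjection $K\otimes_{\tau K}\tau K'\to K'$ is an isomorphism. The normal cover of $\mathbb C^d$ defined by $K'$ is therefore the normalization of its own pullback by $F$. Let $B$ be the union of the prime divisors over which it ramifies.

A pullback of an unramified cover is unramified, so $F(B)\subseteq B$. Every component of $F^{-1}(B)$ is then preperiodic, so $F$ is a local isomorphism at its general point. The pulled-back cover ramifies there, which gives $F^{-1}(B)\subseteq B$. Hence $B$ is totally invariant, and so it is empty. Purity finishes the proof. ∎

**Lemma B.4 (Birational conjugacies are affine).** *Let $f,\tilde f$ be regular maps of $\mathbb C^d$ satisfying (R1) and (R3). If $\gamma$ is birational and $\gamma f^n=\tilde f^n\gamma$, then $\gamma$ is affine and $\deg f=\deg\tilde f$.*

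*Proof.* Put $F=f^n$ and $\tilde F=\tilde f^n$, and let $C$ be a prime divisor of $\mathbb C^d$. Since $\tilde F$ is proper, $\tilde F\gamma$ has a pole along $C$ exactly when $\gamma$ does. Also, $\gamma F$ has a pole along $C$ exactly when $\gamma$ has one along $F(C)$. The pole set of $\gamma$ is thus totally invariant, hence empty. The same applies to $\gamma^{-1}$, so $\gamma$ is a polynomial automorphism.

Neither $\gamma_{\rm top}F_{\rm top}$ nor $\tilde F_{\rm top}\gamma_{\rm top}$ vanishes identically, so they are equal. The degrees of $f$ and $\tilde f$ therefore agree, and $\{\gamma_{\rm top}=0\}\subsetneq\mathbb P^{d-1}$ is totally invariant under $F_{\rm top}$. By (R3) this set is empty. Then $\gamma$ is regular and injective, so $(\deg\gamma)^d=1$. ∎

The next proposition is the central step. It lifts an isomorphism between factors to the hidden state spaces.

**Proposition B.5 (Lifting).** *Let $f,\tilde f$ be rigid, and put $\tau=(f^q)^*$ and $\tilde\tau=(\tilde f^q)^*$. Let $L\subseteq K$ and $\tilde L\subseteq\tilde K$ be subfields containing $\mathbb C$, stable under $\tau$ and $\tilde\tau$ respectively, with $L\not\subseteq K_1$ and $\tilde L\not\subseteq\tilde K_1$. Let $\iota:\tilde L\to L$ be a $\mathbb C$-isomorphism with $\iota\tilde\tau=\tau\iota$.*

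*Then $[\tilde K:\tilde L]$ is finite, and exactly $[\tilde K:\tilde L]$ affine isomorphisms $A$ satisfy $A^*|_{\tilde L}=\iota$. Each satisfies $Af^n=\tilde f^nA$ for some $n\ge1$.*

*Proof.* The field $L\cdot K_q$ is not contained in $K_1$, so it equals $K$ by (R2). Iterating gives
$$K=L\cdot\tau^jK\qquad(j\ge1),\tag{1}$$
and likewise for $\tilde K$.

*Finiteness.* Put $F=f^q$. Realize $L$ by a dominant rational map $\eta:\mathbb C^d\dashrightarrow Z$. Then $\eta F=h\eta$ for a dominant rational self-map $h$ of $Z$.

For general $w\in Z$, the closure $X_w$ of the fiber of $\eta$ has pure dimension $e=d-\dim Z$. Its degree $\delta$ does not depend on $w$, and $F(X_w)\subseteq X_{h(w)}$. By (1), the map $(\eta,F)$ is injective on a dense open set, and this set meets every component of a general $X_w$. Fact 2 gives
$$k^{qe}\delta=\deg F(X_w)\le\delta.$$
Hence $e=0$. So $K/L$ is finite, as is $\tilde K/\tilde L$, and the two state dimensions agree.

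*Splitting.* The algebra $\mathcal A=K\otimes_L\tilde K$, formed using $\iota$, is a finite product of fields. It carries the endomorphism $\sigma=\tau\otimes\tilde\tau$. By (1), $\sigma^j(\mathcal A)$ spans $\mathcal A$ over $K$, and also over $\tilde K$.

Thus $\sigma$ sends a $K$-basis to a $K$-basis and is injective. It therefore permutes the primitive idempotents, and some power $\sigma^j$ preserves every field factor $K'$. For each factor,
$$K'=K\cdot\sigma^jK'=\tilde K\cdot\sigma^jK'.$$
By Lemma B.3, both $K\to K'$ and $\tilde K\to K'$ are isomorphisms.

There are consequently $[\tilde K:\tilde L]$ factors. They correspond bijectively to the isomorphisms $\tilde K\to K$ extending $\iota$, and each intertwines $\tilde\tau^j$ with $\tau^j$. By Lemma B.4 these isomorphisms are affine. ∎

### B.2 Proofs of the correspondence and of discovery

*Proof of Theorem 4.1.* The listed fields are stable. Conversely, given $L$, choose the largest $n$ with $L\subseteq K_n$, and write $L=(f^n)^*L_0$. Apply Proposition B.5 to the identity of $L_0$. It gives a group $H$ of $[K:L_0]$ affine maps fixing $L_0$, so $L_0=K^H$. By (R4), $H\le G$.

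For uniqueness, note that $H$ acts faithfully on $K_1$. Hence $K^H\cdot K_1=K$, and $K^H\not\subseteq K_1$. This determines $n$, and Galois theory then determines $H$. ∎

*Proof of Theorem 4.2.* Apply the theorem on return times to $f\times\tilde f$. The readings agree on a progression $a+q\mathbb N$. By Lemma A.2, a polynomial relation holds among the functions $\phi\circ f^{qj}$ exactly when it holds on every window of the sequence $(y_{a+qj})_j$. The functions $\tilde\phi\circ\tilde f^{qj}$ therefore satisfy exactly the same relations.

Write $\phi=\phi_0\circ f^{r}$ with $\phi_0\notin K_1$, and define $\tilde\phi_0$ similarly. Removing these delays does not change the relations. Hence
$$\tilde\phi_0\circ\tilde f^{qj}\longmapsto\phi_0\circ f^{qj}$$
defines an isomorphism $\iota:\tilde L\to L$ between the fields these functions generate. Proposition B.5 gives an affine $A$ inducing $\iota$ such that $g=A^{-1}\tilde fA$ satisfies $g^n=f^n$. By (R4) for both systems, $A^{-1}\tilde GA=G$.

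The field $g^*K$ contains $K_n$ and has index $k^d$ in $K$. By (R2) it is $K_1$, so $g=zf$ with $z$ birational. Both $g$ and $f$ commute with $f^n$, so $z$ does too. Lemma B.4 and (R4) give $z\in G$. Since $G$ commutes with both $g$ and $f$, the element $z$ is central.

Under the additional hypotheses, we may take $a=0$ and $q=1$, and there are no delays by Fact 1. Then $\tilde\phi A=\phi$ and $\tilde\phi\tilde fA=\phi f$, which give $\phi z=\phi$.

By Theorem 4.1, $\tilde L=\tilde K^{\tilde H}$ for some $\tilde H\le\tilde G$. Express generators of the polynomial invariants of $\tilde H$ as rational functions of $\tilde\phi,\tilde\phi\tilde f,\dots$, with a common denominator. By Lemma A.2, this denominator is nonzero on the window of readings starting at some time $t$. The invariants then agree at $\tilde x_t$ and $Ax_t$, so $\tilde x_t=hAx_t$ for some $h\in\tilde H$. Replace $A$ by $hA$. ∎

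*Proof of Corollary 4.3.* The map $A^*$ sends the $\tilde G$-orbit of the first coordinate onto the $G$-orbit of the first coordinate. The former consists of coordinates, and the latter of all $d$ coordinates. So $A$ is a permutation. The element $z$ fixes the first node and is central in a transitive group, so it is the identity. ∎

### B.3 Proofs of the sample complexity bounds

Fix a model and put $E_T=\overline{\mathbb Q}(Y_0,\dots,Y_{T-1})$ and $E=\bigcup_TE_T$. The shift $(f,\phi,x_0)\mapsto(f,\phi,f(x_0))$ is dominant. It preserves genericity and induces the embedding $Y_t\mapsto Y_{t+1}$. Once $Y_T$ is algebraic over $E_T$, so are all later readings. Hence $Y_0,\dots,Y_{N-1}$ is a transcendence basis of $E$.

**Lemma B.6 (Fibers).** *Let $y_0,\dots,y_{N-1}$ be algebraically independent, and let $X=\{\theta:Y_t(\theta)=y_t\text{ for }t<N\}$. On each irreducible component of $X$, the whole output sequence is constant and generic parameters are dense. Moreover,*
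$$[E:E_N]\le(k+1)^{dN}(\ell+1)^N.$$

*Proof.* Each $Y_t$ is algebraic over $E_N$. It takes finitely many values on $X$, so it is constant on components.

The fiber is the spectrum of $R\otimes_{E_N}\mathbb C$, where $R=E_N[\theta]$ is a domain. By flatness, nonzero elements of $R$ remain non-zero-divisors. So no nonzero polynomial over $\overline{\mathbb Q}$ vanishes on a component. Baire's theorem gives density in the Euclidean topology.

Every embedding $E\to\mathbb C$ over $\overline{\mathbb Q}$ with $Y_t\mapsto y_t$ for $t<N$ extends to $\overline{\mathbb Q}(\Theta_M)$, and so gives a point of $X$. Different embeddings give different output sequences. Thus $X$ has at least $[E:E_N]$ components.

With $x_1,\dots,x_{N-1}$ as extra unknowns, $X$ is defined by $d(N-1)$ equations of degree at most $k+1$ and $N$ equations of degree at most $\ell+1$. The Bézout inequality gives the bound. ∎

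*Proof of Theorem 4.4.* The numbers $y_0,\dots,y_{N-1}$ are algebraically independent. No model with $N(M')<N$ can produce them. If $N(M')\ge N$, the assignment $Y'_t\mapsto y_t$ for $t<N$ extends to an embedding $\overline{\mathbb Q}(\Theta_{M'})\to\mathbb C$. This is a generic parameter, which proves the converse statement.

Since $M$ passes the test, the selected model has $N(M')=N$. Consider the finitely many components of the fibers over $(y_0,\dots,y_{N-1})$ of all such models in $\mathfrak M$. Call a component *good* if its output sequence agrees with $(y_t)$ on a set of positive upper density.

Every generic point of a good component is equivalent to $(G,f)$, by Theorem 4.2. Every regular point of that component is a limit of generic points. By Lemma A.1 and finiteness of the groups, it is equivalent to $(G,f)$ too. It remains to show that the returned parameter lies on a good component.

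(a) Exclude all times at which some component that is not good agrees with $(y_t)$. These times form a set of density zero. By transfer, the set is the same for every generic parameter of $M$. Take the union over $M\in\mathfrak M$.

(b) Each strict inclusion in $E_N\subseteq E_{N+1}\subseteq\cdots$ at least doubles the degree over $E_N$. By Lemma B.6, there is $T_0<T$ with $Y_{T_0}\in E_{T_0}$. So
$$Q_0(Y_0,\dots,Y_{T_0-1})\,Y_{T_0}=Q_1(Y_0,\dots,Y_{T_0-1})$$
for polynomials $Q_0,Q_1$ over $\overline{\mathbb Q}$, with the first factor nonzero.

Take a generic point on the component containing the returned parameter. Its first $T$ readings are the observed ones, so it satisfies this relation with the first factor nonzero. The same then holds at every generic point of $\Theta_{M'}$, including all shifts. The two sequences obey one recurrence with the same initial values. They agree forever, so the component is good. ∎

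*Proof of Proposition 4.5.* A component $X_0$ of the fiber through a generic parameter has dimension $\dim\Theta_M-N$. By Theorem 4.2, each generic point of $X_0$ satisfies $\tilde f=AzfA^{-1}$ and $\tilde x_0\in\tilde f^{-t}(Ax_t)$ for some $A$, $z$ and $t$. Hence these points lie in countably many constructible sets of dimension at most $d(d+1)$. The other points lie in countably many proper subvarieties of $X_0$, so $\dim X_0\le d(d+1)$.

If $G$ is transitive, then $A$ is a permutation, as in the proof of Corollary 4.3. In that case $\dim X_0=0$. ∎

### B.4 Proof of Proposition B.2 for permutation groups

Conditions (R1)–(R4) are preserved by automorphisms of $\mathbb C$ over $\overline{\mathbb Q}$. We may therefore check each condition, for each iterate, at a different generic point.

The power map $P(u)=(u_1^k,\dots,u_d^k)$ is regular and equivariant, so generic maps are regular. We use it as a base point, as Fakhruddin (2012) and Tahmasebi and Weber (2026) do. The first two lemmas hold for any finite $G$.

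**Lemma B.7.** *Suppose that some regular $g\in\mathcal F^G_{\le k}$ of degree $k$ has $0$ as a regular value. Then generic maps satisfy (R1).*

*Proof.* The hypothesis is open, so take $g$ generic. Since $g$ is proper, $|g|\ge c>0$ on its critical set. Choose $R$ with $|g(u)|\ge2|u|$ for $|u|>R$. For rational $\lambda>\max(1,R/c)$, the map $f=\lambda g$ is generic, and all its critical points escape to infinity.

Let $C$ be a closed subvariety with $f^b(C)=C$. Take a closed ball $D$ about the origin, of radius at least $R$, that meets $C$. The sets $C\cap f^{-bj}(D)$ are nested, nonempty and compact. So $C$ contains a point with bounded orbit, and hence so does every preperiodic subvariety. No such subvariety lies in the critical set. ∎

Write $\mathrm{Mon}(h)$ for the monodromy group of a regular map $h$ on a general fiber. If $h'$ has the same degree and is close to $h$, then $\mathrm{Mon}(h')\supseteq\mathrm{Mon}(h)$. This is because finitely many generating loops and their lifts persist.

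**Lemma B.8.** *Suppose that for every $n\ge1$ there is a regular $g\in\mathcal F^G_{\le k}$ of degree $k$ such that $\mathrm{Mon}(g_{\rm top}^{n-1}\circ g)$ contains a transposition. Suppose also that for $n=1$ this group is the full symmetric group. Then generic maps satisfy (R2).*

*Proof.* As $\lambda\to\infty$,
$$\lambda^{-(1+k+\dots+k^{n-1})}(\lambda g)^n\longrightarrow g_{\rm top}^{n-1}\circ g.$$
Taking a generic map near $\lambda g$ and using transfer, we obtain two facts about every generic $f$. The group $\mathrm{Mon}(f)$ is the full symmetric group, and each $\mathrm{Mon}(f^n)$ contains a transposition.

Fields between $K_n$ and $K$ correspond to invariant partitions of a fiber of $f^n$. Declare two points related if they are equal or exchanged by a transposition in $\mathrm{Mon}(f^n)$. This defines an invariant partition with blocks of size at least two. It refines every other such partition, because a transposition cannot move a block of size at least two.

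So one proper intermediate field contains all the others. It contains $K_1$, and it equals $K_1$ because $\mathrm{Mon}(f)$ is primitive. Induction on $n$ gives (R2). ∎

**Condition (R1).** Apply Lemma B.7 to $g=P-\mathrm{id}$.

**Condition (R2).** Let $p(v)=v^k-kv+b$ with $b$ transcendental. Put
$$g(u)_i=p(u_i)+\varepsilon\textstyle\sum_ju_j,\qquad r=k^{n-1},\qquad Q(v)=p(v)^r.$$
The $i$-th component of $h=g_{\rm top}^{n-1}\circ g$ is $(g(u)_i)^r$. The critical points $c$ of $p$ are simple, and the values $Q(c)=(b-(k-1)c)^r$ are distinct and nonzero. The only other possible critical value of $Q$ is $0$.

Choose general $w_2,\dots,w_d$. The sums $a_2+\dots+a_d$ with $a_j\in Q^{-1}(w_j)$ are then pairwise distinct. Indeed, two different branches of $Q^{-1}$ cannot differ by a constant, since $Q$ has no nonzero period.

Let $w_1$ vary in a large disc. For small $\varepsilon$, the equations $h(u)_j=w_j$ for $j\ge2$ have solutions $u_j=a_j+O(\varepsilon)$, holomorphic in $u_1$. The preimage of the disc thus splits into connected sheets indexed by $a=(a_2,\dots,a_d)$. On sheet $a$, the function $h_1$ has a simple critical point near $c$, with value
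$$Q(c)+\varepsilon\, r\,p(c)^{r-1}(c+a_2+\dots+a_d)+O(\varepsilon^2).$$
For small $\varepsilon\neq0$, these values differ for different pairs $(c,a)$. A loop around one of them acts as a transposition.

For $n=1$ there are no other critical values in the disc, so these transpositions act transitively on the fiber points of each sheet. Identify a general fiber with the grid $\prod_jp^{-1}(w_j)$, and repeat the argument in each coordinate direction. The resulting transpositions connect the grid, so they generate the full symmetric group. Lemma B.8 applies.

**Condition (R3).** Consider $g=JP$, where $J=I+\mathbf 1\mathbf 1^\top$. Suppose $W\subsetneq\mathbb P^{d-1}$ is nonempty, closed and totally invariant. Let $W_0$ be a component of maximal dimension $e$, and let $s$ be the number of coordinates not vanishing identically on it.

By Fact 4, $W_0$ is a union of fibers of $P$. So $\deg(g|_{W_0})=k^{s-1}\ge k^e$. By Fact 2, the product of these degrees around a cycle of $m$ components is $k^{me}$. Hence $s-1=e$ for every such component, and each is a coordinate subspace. But $g(W_0)=J(W_0)$ contains a column of $J$, which has no zero entry. This contradiction proves (R3) for $g$.

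Suppose (R3) fails for generic maps. By transfer, there is $\delta$ such that each generic map has a nonempty totally invariant set inside a hypersurface of degree $\delta$. Take generic $f_j\to g$, points $w_j$ of these sets, and equations $Q_j$ of norm one. Pass to limits $w$ and $Q\ne0$.

Fibers of endomorphisms of projective space vary continuously. So $Q$ vanishes on the grand orbit $\bigcup_{a,b}g^{-a}(g^b(w))$. Since $g$ is open, the Zariski closure of this orbit is totally invariant. This contradicts (R3) for $g$.

**Condition (R4).** Fix $n$. Let $\mathcal V$ be the space of maps of degree at most $k$ whose $i$-th component contains no monomial divisible by $u_i^{k-1}$. We need two local facts.

*(i) The map $\Psi(A,h)=A(P+h)A^{-1}$, for $A$ affine and $h\in\mathcal V$, is a local isomorphism at $(I,0)$.*

Its derivative along an affine vector field $\xi$ has components $\xi_i\circ P-ku_i^{k-1}\xi_i$. Modulo $\mathcal V$ these equal $u_i^{k-1}(a_iu_i-k\xi_i)$, where $a_i$ is the coefficient of $u_i$ in $\xi_i$. They all vanish only if $\xi=0$, and $\mathcal V$ has codimension $d(d+1)$. This proves (i). Since $\Psi$ commutes with conjugation by permutations, it locally identifies $G$-fixed pairs with $\mathcal F^G_{\le k}$.

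*(ii) The map $f\mapsto f^n$ is injective near $P$.*

Write a tangent vector as $(u_i^kv_i)_i$ with Laurent polynomials $v_i$. Its image has components
$$u_i^{k^n}\sum_{t<n}k^{n-1-t}\,v_i\circ P^t.$$
If $v_i$ is a nonzero constant, this is nonzero. If $v_i$ is nonconstant, an exponent of largest norm in the term $t=n-1$ cannot cancel. So the derivative is injective, which proves (ii).

Take $f_0=P+c\mathbf 1$ with $c>0$ small enough that (i) and (ii) apply near $f_0$. Let an affine automorphism $\gamma$ commute with $f_0^n$. Its linear part commutes with $P^n$, so $\gamma(u)_i=a_iu_{\pi(i)}+b_i$ for a permutation $\pi$. Each map $v\mapsto a_iv+b_i$ commutes with the $n$-th iterate of $v^k+c$. That iterate has no term of degree $k^n-1$, so $b_i=0$. Its constant term is positive, so $a_i=1$. Thus $\gamma$ is a permutation.

Choose a generic $f=\Psi(A,h)$ close to $f_0$. We may require that every permutation fixing $h$ fixes all of $\mathcal V^G$, since this is an open dense condition.

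Let $\gamma$ commute with $f^n$. By Lemma A.1, $\gamma$ is close to a permutation $\pi$. Then $\gamma f\gamma^{-1}$ is close to $f_0$ and has the same $n$-th iterate as $f$, so it equals $f$ by (ii). It also equals $\Psi(\gamma A\pi^{-1},\pi h\pi^{-1})$. By (i), $\gamma=A\pi A^{-1}$ and $\pi$ fixes $h$. Hence $\pi$ fixes all of $\mathcal V^G$.

Let $e_i$ denote the standard basis vectors. The space $\mathcal V^G$ contains the orbit sums of the maps $e_i$ and $u_je_i$ for $j\ne i$. So $\pi$ preserves the $G$-orbits of nodes and of ordered pairs. It therefore fixes the orbit sums of $u_i^{k-1}e_i$ and $u_i^{k-1}u_je_i$ for all $i,j$. Together with $\mathcal V^G$, these span $\mathcal F^G_{\le k}$.

By (P), $\pi\in G$. Since $A$ commutes with $G$, we conclude that $\gamma=\pi$. ∎

### B.5 Proof of Proposition B.2 for arbitrary finite groups

**Regularity and (R1).** By Brauer's theorem, $G$ can be realized over the field of $|G|$-th roots of unity. This field embeds in the $k$-adic numbers because $k\equiv1\pmod{|G|}$. Choosing an invariant lattice puts $G$ inside $\mathrm{GL}_d(\mathbb Z_k)$.

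Modulo $k$, the map $P$ is the Frobenius, which commutes with $G$. The average $\bar P=|G|^{-1}\sum_{g\in G}gPg^{-1}$ is therefore equivariant and has the same reduction. Its resultant is a unit, so it is regular. The zeros of $\bar P-\mathrm{id}$ are integral, and its derivative is $-I$ modulo $k$.

The hypothesis of Lemma B.7 is a Zariski open condition defined over $\overline{\mathbb Q}$. It holds at a $k$-adic point, so it holds at a complex one. This gives regularity and (R1). The same construction gives regular homogeneous equivariant maps of arbitrarily large degree for every representation of a finite group.

**Interpolation.** Fix $r$ and $s$. For large $k$, equivariant maps of degree below $k$ realize any stabilizer-equivariant $r$-jets at any $s$ points in distinct orbits. To see this, interpolate along the orbits and average. The same holds for homogeneous equivariant maps of degree $k$ at points of $\mathbb P^{d-1}$. Below, $r$ and $s$ depend only on the matrix group $G$, and they determine $k_0(G)$.

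**Condition (R2).** Fix a generic $g_{\rm top}$ and put $Q=g_{\rm top}^{n-1}$. Let $U$ be the set of regular values of $Q$ with trivial stabilizer. The points of a fiber of $Qg$ over $U$ lie in distinct free orbits. By varying the lower-order terms of $g$, we can prescribe $2$-jets at any two such points.

Call a critical point a *fold* if its local degree is two. Being critical but not a fold has codimension two in the space of $2$-jets. For a pair of points, being both critical with the same image under $Qg$ has codimension $d+2$, while pairs have dimension $2d$. So for general $g$, outside a subset of $U$ of codimension at least two, each fiber of $Qg$ has at most one critical point, and it is a fold.

A fold over $U$ can be prescribed and persists under perturbation. Hence $\mathrm{Mon}(Qg)$ contains a transposition for some generic $g$.

For $n=1$, the complement of $U$ is a finite union of $g$-invariant linear subspaces. By (R1), it contains no component of the branch hypersurface. Since $\mathbb C^d$ is simply connected, $\mathrm{Mon}(g)$ is generated by transpositions. It is transitive, so it is the full symmetric group. Lemma B.8 applies.

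**Condition (R3).** We bound local degrees, following Tougeron's (1972) argument for finite multiplicity. Let $[u]\in\mathbb P^{d-1}$ have stabilizer $H$, acting on $u$ by a character $\chi$. Let $V$ be the tangent representation at $[u]$. Since $\chi^k=\chi$, the map $f_{\rm top}$ induces an $H$-equivariant germ $(V,0)\to(V,0)$.

Let $\Sigma_r$ be the set of equivariant $r$-jets with local degree greater than $r$. It is Zariski closed: the condition is $\dim\mathcal O/(\mathfrak a+\mathfrak m^{r+1})>r$, where $\mathfrak a$ is the ideal generated by the components of the germ. For $r'>r$, the set $\Sigma_{r'}$ lies in the preimage of $\Sigma_r$.

Every jet extends to a germ of finite local degree, by adding a regular homogeneous equivariant map of higher degree. So for large $r'$, the set $\Sigma_{r'}$ contains no component of the preimage of $\Sigma_r$. Thus $\operatorname{codim}\Sigma_r\to\infty$.

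There are finitely many pairs $(H,V)$. Fix $r$ with $\operatorname{codim}\Sigma_r\ge d$ for all of them. By interpolation, for large $k$ the regular homogeneous maps with local degree above $r$ at a given point have codimension at least $d$. Since $\dim\mathbb P^{d-1}=d-1$, a generic $f_{\rm top}$ has local degree at most $r<k$ everywhere.

If (R3) failed, some proper irreducible $W_0$ would be totally invariant under an iterate $f_{\rm top}^n$. A general fiber over $W_0$ has $k^{n\dim W_0}$ points and total multiplicity $k^{n(d-1)}$. Some local degree of $f_{\rm top}^n$ would then be at least $k^n>r^n$, a contradiction.

**Condition (R4).** Let an affine automorphism $\gamma$ commute with $f^n$. Then $\gamma^*$ preserves $K_n$, and by (R2) it preserves $K_1$. So $f\gamma=\gamma_1f$ for a birational $\gamma_1$ commuting with $f^n$. By Lemma B.4, $\gamma_1$ is affine.

Fix a pair $(\gamma,\gamma_1)$ with $\gamma\notin G$. Choose $2d+3$ points $v_j$ such that all the $v_j$ and $\gamma v_j$ lie in distinct free orbits. By interpolation, the equations $f(\gamma v_j)=\gamma_1f(v_j)$ have codimension $d(2d+3)$ in $\mathcal F^G_{\le k}$. The pairs $(\gamma,\gamma_1)$ form a variety of dimension only $2d(d+1)$. A generic $f$ therefore admits no such pair, and (R4) follows. ∎
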